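# A Gain-Independent Limit on the Phase Memory of One Spiking Population with Bounded Rates, and a Three-Population Network That Exceeds It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The macroscopic phase-resetting curve describes an infinite network, in which a phase shift lasts forever. We ask how long a shift can last among $N$ renewal neurons coupled by an exponential synapse. Suppose the escape rate is bounded, is nondecreasing in age, recovers in bounded mean time, and after recovery is bounded below at low activity. We prove that in a single population, no measurement of the state with fixed time resolution can reliably detect a bounded shift beyond a time of order $N$. The constant does not depend on the synaptic gain, so hard thresholds and couplings that grow with $N$ are covered. An excitatory network attains the order $N$. The limit fails for several populations: we construct a ring of three inhibitory populations, with hard thresholds and parameters independent of $N$, that keeps its phase for a time of order at least $N^2$.

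---

Since the work of Winfree [1], biological rhythms have been probed through the lasting phase shift left by a brief stimulus. For rhythms that emerge in networks of irregularly spiking cells, Dumont, Pérez-Cervera and Gutkin [2] computed this phase-resetting curve (PRC) from an adjoint of the refractory density equation [3]. Their theory concerns infinitely many neurons. In a finite network the activity fluctuates [4,5], the phase wanders, and a shift can be forgotten. How far in time can the phase description be extended by the best choice of cells and coupling?

The usual answer is a time of order $N$. It has been derived near the onset of network oscillations [6] and for coupled phase oscillators [7], and proved for mean-field diffusions [8,9]. These results expand around a fixed smooth dynamics, and their constants depend on it. They leave open what steep feedback can achieve. Indeed, tightly balanced networks reduce coding errors from $N^{-1/2}$ to $N^{-1}$ [10,11]. Phase diffusion of order $N^{-2}$ has been observed numerically in ensembles of deterministic oscillators [12], and quadratic counting precision has been obtained with quantum feedback [13].

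Lower bounds on the noise of a clock usually compare it with a uniformly slowed copy [14], an approach recently extended to processes with memory [15]. In a renewal network, uniform slowing also changes the synaptic decay and the refractory period. Both are deterministic timers, and a steep escape rate makes such a change easy to detect. We keep the idea of a slowed copy, but slow it in a way that is insensitive to the gain.

We use the network of [2], with the synaptic time constant as time unit. A neuron of age $r$ fires at rate $S(h,r)$, and its age is then reset to zero. The input is $h=I_{ext}+J_sy$. The filtered activity $y$ obeys $\dot y=-y$ between spikes and increases by $1/N$ at each spike. The state $X(t)$ consists of $y$ and the unordered list of ages. Write

$$S(I_{ext}+J_sy,r)=\varphi(y)\rho(y,r),$$

where $\varphi(y)$ is the supremum over $r$, and $\rho=1$ wherever $\varphi=0$. For constants $\nu,R,a>0$ we assume:

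- **(H1)** $S$ is Borel measurable and nondecreasing in $r$, and $\varphi\le\nu$.
- **(H2)** $\int_0^\infty(1-\rho(y,r))\,dr\le R$ for every $y$.
- **(H3)** $\varphi(y)\ge a$ for $0\le y\le a$.

Neither continuity nor monotonicity in $h$ is required. The coupling may have either sign, and $S$, $J_s$, $I_{ext}$ may depend on $N$.

To measure the memory of a shift $s$ at time resolution $b$, let $U$ be uniform on $[0,b]$ and independent of the network. Define

$$\Gamma(t;s,b)=\sup_E\big|\mathbb P(X(t+s+U)\in E)-\mathbb P(X(t+U)\in E)\big|.$$

This is the best contrast between a shifted and an unshifted network that any measurement of the state can give. By the Markov property, it is nonincreasing in $t$. The *phase memory* is

$$T_N=\sup\{t:\ \Gamma(t;s,1/10)\ge1/2\ \text{ for some }s\in(0,1]\}.$$

**Theorem 1.** *Assume (H1)–(H3) and $y(0)\le2\nu$. There is $C=C(\nu,R,a)$ such that, for all $N$, all $t>0$ and all $s,b\in(0,1]$,*

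$$\Gamma(t;s,b)\le C\left(s\sqrt{\frac Nt}+\frac1{bN^{1/4}}\right).\tag{1}$$

*In particular $T_N\le C'N$ for $N\ge N_0$, where $C'$ and $N_0$ depend only on $\nu,R,a$.*

This is a lower bound on phase diffusion. For instance, if the trial average of an observable bounded by one is a damped sinusoid of fixed initial amplitude and frequency, its damping rate is at least $c/N$ for large $N$.

The exponential escape rate of [2] is covered, because its absolute refractory period keeps $y$ bounded. In that case $\nu$ depends on the coupling. For a saturating rate such as $\nu\rho(r)/(1+e^{-h})$ with $h=K(1-y)$, one constant serves for every gain $K>0$.

The adjoint system suggests why the gain should drop out. Take $S=\varphi(y)\mathbf 1_{r\ge T_{ref}}$ and a rhythm $y_o$ with activity $A_o$ and period $T$. In the notation of [2], one extra spike advances the phase by $W/N$, where $W=Z_q(t,0)-Z_q(t,\infty)+J_sZ_{I_s}(t)$. The equation for $Z_q$ and the normalization give

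$$\big(A_o(t)-y_o(t)\big)W(t)+\int_t^{t+T_{ref}}\big(A_o(u-T_{ref})-y_o(t)\big)\varphi(y_o(u))W(u)\,du=\frac{2\pi}T.$$

This identity prevents $W$ from being uniformly small, and it does not contain $\varphi'$. It is only a motivation, since linearization fails when single spikes move the input across a threshold.

The proof works at finite $N$. One extra spike, followed by a silence of length $\log(1+1/(Ny))$, returns the synapse *exactly* to its former value. Inserting such loops delays the network while leaving the rest of its input unchanged. Similar loops occur spontaneously after a positive fraction of spikes, so the inserted ones are hard to detect. The main task, carried out in the supplementary information (SI), is to repair the ages that they disturb.

The order $N$ cannot be lowered. For $S=\varphi(y)\mathbf 1_{r\ge T_{ref}}$, the refractory density equation reduces to

$$\dot y(t)=-y(t)+\varphi(y(t))\Big(1-y(t)+y(t-T_{ref})-\int_{t-T_{ref}}^ty\Big).\tag{2}$$

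Call a nonconstant periodic solution *linearly stable* if the Floquet multiplier $1$ is algebraically simple and all others lie inside the unit disc.

**Theorem 2.** *Let $\varphi$ be smooth, positive, bounded and independent of $N$. Let $y_o$ be a linearly stable periodic solution of (2) with $A_o=y_o+\dot y_o>0$. For each $\eta>0$ there is $c>0$ such that, for large $N$ and suitable initial states,*

$$\mathbb P\Big(\sup_{t\le cN}|y(t)-y_o(t)|\le\eta\Big)\ge1-\eta.$$

*Moreover, there is a fixed excitatory network satisfying (H1)–(H3) for which $T_N$ is of order exactly $N$, for suitable initial states.*

The first assertion is the expected counterpart of [8,9], and its proof follows their strategy. We include it to show that Theorem 1 is sharp.

The adjoint method also applies to several populations [2], but the limit of Theorem 1 does not. Take three populations of $N$ neurons, indexed modulo 3, each with its own filtered activity $y_k$. Set

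$$h_k=1-y_k-3y_{k+1},\qquad S(h,r)=25\,\mathbf 1_{h>0}\,\rho(r).\tag{3}$$

Here $\rho$ is any nondecreasing function with values in $[0,1]$ that equals $1$ for $r\ge1$. Each population in isolation satisfies (H1)–(H3). Together they fire in turn, in volleys of about $N\log2$ spikes, with limiting period $3\log2$. The connectivity matrix is that of the spiralling reflected path of Bernard and El Kharroubi [16].

**Theorem 3.** *For network (3) there is an initial condition, independent of $N$, with the following property for large $N$. Let $\sigma_n$ be the onset of volley $n$, as defined in SI F. There are deterministic times $t_n$, with $t_0=0$ and $0.65\le t_{n+1}-t_n\le0.75$, such that*

$$\mathbb P\Big(|\sigma_n-t_n|>\lambda\frac{\sqrt n}N\Big)\le\frac C{\lambda^2}+\frac CN\qquad(\lambda>0,\ 1\le n\le N^3).\tag{4}$$

*Furthermore, $T_N\ge cN^2$.*

The active population regulates its own spike count, as in [10]. Meanwhile, the synapses of the two silent populations decay without noise and determine the next onset. Each handover introduces an error of order $1/N$. That estimate alone would give a memory of order $N$. We obtain $N^2$ by proving that the errors accumulate diffusively.

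In summary, under (H1)–(H3) no choice of gain extends the phase memory of one population beyond order $N$, whereas a change of architecture gains a full factor $N$. We do not decide whether an excitatory–inhibitory pair can exceed order $N$, nor whether $N^2$ is optimal for three populations.

# Supplementary Information

In Sections A–C, the constants $c,C$ depend only on $\nu,R,a$. We put

$$L=\sqrt N,\qquad m=\beta N^{1/4},\qquad p=\sum_i\rho(y,r_i),\qquad\Lambda=\varphi(y)p,$$

so that $\Lambda$ is the total firing rate. The small number $\beta>0$ is fixed at the end of Section B, and the estimates leading to that choice have constants independent of it. We may take $N$ large, since (1) is trivial for bounded $N$. "With high probability" means with probability $1-O(N^{-10})$. A state is *good* if $y\le2\nu$.

## A. Typical Activity

**Lemma 1.** *There is $c_0>0$ such that, from any good state, the following hold with high probability.*

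1. *On $[L/2,5L]$ we have $p\ge c_0N$ and $c_0\le y\le2\nu$.*
2. *Every interval of length $\ell$ in $[0,5L]$ contains at most $2\nu(N\ell+2m)$ spikes.*
3. *On each $[jL,(j+1)L]$, $0\le j\le3$, we have $\int\varphi(y)\,dt\ge cL$, and every neuron fires.*

*Proof.* Construct the spikes by thinning $N$ independent Poisson clocks of rate $\nu$. By the Chernoff bound, each cell of a grid of mesh $m/N$ contains at most $2\nu m$ rings, with high probability. This gives item 2.

Put $c_1=e^{-\nu(2R+1)}/4$. With high probability, for each integer $k\in[2R,5L]$, at least $2c_1N$ clocks are silent on $[k-2R,k+1]$. By (H1) and (H2), $\rho(y,r)\ge1/2$ for $r\ge2R$. Hence $p\ge c_1N$ on $[2R+1,5L]$.

Let $\bar y$ solve $\dot{\bar y}=-\bar y+\Lambda/N$ with $\bar y(0)=y(0)$. The difference $y-\bar y$ is the exponential filter of a martingale with jumps $1/N$ and variance rate at most $\nu/N$. The exponential martingale inequality on unit intervals gives $|y-\bar y|\le N^{-1/4}$ on $[0,5L]$, with high probability.

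We have $\bar y\le\nu+\nu e^{-t}$. After time $2R+1$, (H3) gives $\dot{\bar y}\ge ac_1/2$ whenever $\bar y\le ac_1/2$. This proves item 1. Integrating $\varphi\ge\Lambda/N=\bar y+\dot{\bar y}$ gives the first part of item 3.

Finally, for each neuron, the indicator of having no spike in $(jL,t]$, multiplied by the exponential of its integrated rate, is a martingale of mean one. Without a spike, that integrated rate is at least $\frac12\int\varphi-R\nu$. So the probability that the neuron stays silent while $\int\varphi\ge cL$ is at most $e^{R\nu-cL/2}$. ∎

## B. The Delayed Copy

**Lemma 2.** *There are $\theta=cN^{-1/4}$ and $b_N=C/N$ such that $\Gamma(4L;\theta,b_N)\le1/2$ from every good state.*

*Proof.* We construct a process $\tilde X$ that eventually equals a delayed copy of $X$, although its law is close to that of $X$. Tildes refer to this process. Set

$$\varepsilon=\frac mN,\qquad\theta=\frac{c_0mL}{21\nu N},\qquad\pi_i=\frac{\rho(y,r_i)}p,\qquad\tilde\pi_i=\frac{\rho(y,\tilde r_i)}{\tilde p}.$$

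**Construction.** The two processes coincide until time $L$. Afterwards $X$ is occasionally paused while $\tilde X$ runs. Let $\sigma$ be the total duration of the pauses so far. Times refer to the clock of $X$, except in the expression $\tilde X(\cdot)$. We repeat a step with two phases.

- *Waiting.* The network $X$ fires at rate $\Lambda$. As long as $\sigma<\theta$, an additional alarm rings at rate $\varepsilon\Lambda$. At the first of these events, $\tilde X$ fires. Put $\delta=\log(1+1/(Ny))$, with $y$ evaluated just before the event.
- *Follow-up.* After an alarm, $X$ is paused while $\tilde X$ runs for time $\delta$ without spikes. After a spike of $X$, both run until $\delta$ has elapsed or $X$ fires again. In the latter case $\tilde X$ fires too.

Outside the pauses, $\tilde y=y$. On its own clock, $X$ is an ordinary network.

The firing neuron of $\tilde X$ always has law $\tilde\pi$. At a common spike, draw the firing neurons $(i,j)$ of $(X,\tilde X)$ from a maximal coupling of $\pi$ and $\tilde\pi$. Thus $i=j=k$ has probability $\min(\pi_k,\tilde\pi_k)$, and $i\ne j$ requires $\pi_i>\tilde\pi_i$ and $\tilde\pi_j>\pi_j$.

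At time $L$, call all neurons *matched*. At a common spike, declare $i$ matched. If $i\neq j$, also exchange the labels $i,j$ in $\tilde X$ and declare $j$ unmatched. At an alarm, declare the firing neuron unmatched. For a matched neuron, $\tilde r_i-r_i\ge0$ is the total pause time since its last spike.

We count the unmatched neurons with weights:

$$V=\sum_{i\text{ unmatched}}\Big(\frac{17}{16}-g(\alpha_i)\Big),\qquad\alpha_i=\min(r_i,\tilde r_i),\qquad g(\alpha)=\frac{e^{2\nu\min(\alpha,2R)}-1}{16(e^{4\nu R}-1)}.$$

Each weight lies in $[1,17/16]$.

Stop the construction at the first time $\zeta\ge L$ at which one of the following occurs:

- some neuron has failed to fire in $[0,L]$, or the history violates item 1 or 2 of Lemma 1;
- an interval $[k,k+1]$, $k\in\mathbb N$, contains more than $2\nu m$ alarms;
- $V>c_0N/4$;
- the time reaches $4L$.

A pause beginning at $\zeta$ is completed. Afterwards $\tilde X$ runs as an ordinary network, using the same randomness as $X$ if their states coincide.

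**Matched neurons.** Define

$$B=\sum_{i\text{ matched}}\big(\rho(y,\tilde r_i)-\rho(y,r_i)\big)\ge0.$$

Before $\zeta$, each pause lasts between $1/(3\nu N)$ and $1/(c_0N)$. Matched neurons therefore satisfy $\tilde r_i-r_i\le C(1+r_i)m/N$.

For $0<u<1$, let $\gamma(u)=\inf\{r:\rho(y,r)>u\}$. By (H2), $\int_0^1\gamma\le R$. If $\rho(y,r_i)\le u<\rho(y,\tilde r_i)$, then $r_i\le\gamma(u)\le\tilde r_i$. The last spikes of all such matched neurons lie in one interval of length $C(1+\gamma(u))m/N$. By item 2, there are at most $C(1+\gamma(u))m$ of them. Integrating over $u$ gives, before $\zeta$,

$$B\le Cm,\qquad|p-\tilde p|\le B+V,\qquad p/2\le\tilde p\le2p.\tag{5}$$

**Unmatched neurons.** Apart from ageing, four kinds of events change $V$.

1. A common spike with $i=j=k$ unmatched lowers $V$ by at least $1$. Its rate is at most $\varphi$, and at least $\varphi/4$ if $\alpha_k\ge2R$.
2. A common spike with $i\ne j$ that involves an unmatched neuron $k$ raises $V$ by at most $g(\alpha_k)$. For each $k$, its rate is $\Lambda|\pi_k-\tilde\pi_k|\le2\varphi$.
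3. A common spike with $i\ne j$ both matched raises $V$ by at most $2$. Its total rate is at most $\varphi B$. Indeed, if $\tilde p\le p$, no matched neuron has $\pi_i>\tilde\pi_i$. If $\tilde p>p$, the sum of $(\tilde\pi_j-\pi_j)^+$ over matched neurons is at most $B/p$.
4. An alarm raises $V$ by at most $2$ and has rate at most $\varphi m$. Its pause can only lower $V$, by at most $CN\delta\le C$.

The contribution of an unmatched neuron to the drift, through ageing and the first two kinds, is at most

$$-g'(\alpha_k)+2\varphi g(\alpha_k)-\tfrac14\varphi\mathbf 1_{\alpha_k\ge2R}\le-c\varphi.$$

Here we used that $g'-2\nu g$ is a positive constant below $2R$, and that $g=1/16$ above $2R$.

The jumps of $V$ are bounded and have total rate at most $C\varphi(V+m)$. Writing $\mathcal L$ for the drift, we obtain

$$\mathcal LV\le\varphi\big(-cV+2B+2m\mathbf 1_{\sigma<\theta}\big),\qquad\mathcal LV^2\le\varphi(-cV^2+Cm^2).\tag{6}$$

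Since $V(L)=0$,

$$\mathbb EV(\zeta)^2+c\,\mathbb E\int_L^\zeta\varphi V^2\,dt\le Cm^2L.\tag{7}$$

**Merging.** Alarms have rate at most $\nu m$. The Chernoff bound, Lemma 1 and (7) show that $\zeta=4L$ with probability $1-o(1)$. In that case the number of spikes of $X$ in $[L,2L]$ is

$$N\Big(y(2L)-y(L)+\int_L^{2L}y\Big)\ge N(c_0L-2\nu).$$

A step contains at most two of these spikes, so at least $c_0NL/3$ steps are completed. While $\sigma<\theta$, the steps are alarms independently with probability $\varepsilon/(1+\varepsilon)$. That many trials give at least $c_0mL/7$ successes with high probability. Thus, with probability $1-o(1)$, the pauses end by time $2L$, with

$$\theta\le\sigma\le\theta+1/(c_0N).$$

If every neuron then fires in $[2L,3L]$, we have $B=0$ after $3L$. By (6), $V(t)\exp(c\int_{3L}^t\varphi)$ is then a supermartingale until $\zeta$. It starts below $2N$, and $V$ is either zero or at least one. Item 3 of Lemma 1 therefore gives $V(4L)=0$ with probability $1-o(1)$. Consequently

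$$\mathbb P\big(\tilde X(t+\sigma)=X(t)\text{ for all }t\ge4L,\ \ 0\le\sigma-\theta\le1/(c_0N)\big)\ge7/8.\tag{8}$$

**Relative entropy.** The boundaries of the waiting and follow-up phases are determined by the path of $\tilde X$ alone. Apply the chain rule for the relative entropy $\mathrm{KL}$ to these successive pieces, with the ordinary network as reference. By convexity, we can bound the two terms of each step by conditioning also on the joint past at the start of that step. Evolution as an ordinary network contributes nothing.

The firing neuron of $\tilde X$ always has the correct conditional law. Using a total intensity $\lambda$ in place of $\tilde\Lambda$ therefore costs

$$\mathbb E\int\big(\lambda\log(\lambda/\tilde\Lambda)-\lambda+\tilde\Lambda\big)dt\le\mathbb E\int\frac{(\lambda-\tilde\Lambda)^2}{\tilde\Lambda}\,dt.\tag{9}$$

Both integrands are taken to be zero where $\varphi=0$. This handles the waiting phases, in which $\lambda$ is $(1+\varepsilon)\Lambda$ or $\Lambda$.

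For a follow-up, we do not reveal whether the first event was an alarm. Given its time and the firing neuron of $\tilde X$, it was an alarm with probability $q\in\{0,\varepsilon/(1+\varepsilon)\}$. The follow-up has law $Q_q=(1-q)Q+q\delta_\varnothing$. Here $\varnothing$ is the outcome without spikes, and $Q$ is the law after a spike of $X$.

The reference law $K$ satisfies $K(\varnothing)\ge e^{-N\nu\delta}\ge e^{-\nu/c_0}$. Put $K_q=(1-q)K+q\delta_\varnothing$. Convexity, $\log x\le x-1$ and Pinsker's inequality give

$$\begin{aligned}\mathrm{KL}(Q_q\|K)&=\mathrm{KL}(Q_q\|K_q)+\int\log\frac{dK_q}{dK}\,dQ_q\\&\le\mathrm{KL}(Q\|K)+q\,\frac{|Q(\varnothing)-K(\varnothing)|+q}{K(\varnothing)}\le C\big(\mathrm{KL}(Q\|K)+\varepsilon^2\big).\end{aligned}$$

We bound $\mathrm{KL}(Q\|K)$ by (9) with $\lambda=\Lambda$, after conditioning on the firing neuron of $X$. The case without an alarm has probability at least $1/2$, so removing the conditioning on that case costs at most a factor two.

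The expected number of steps before $\zeta$ is at most $CNL$. Summing, and using (5) and (7),

$$\mathrm{KL}(\text{law of }\tilde X\,\|\,\text{law of }X)\le C\varepsilon^2NL+\frac CN\,\mathbb E\int_L^\zeta\varphi\,(B+V)^2dt\le\frac{Cm^2L}N=C\beta^2.$$

Fix $\beta$ so that, by Pinsker's inequality, the two path laws are within $1/8$ in total variation. Take $b_N=4/(c_0N)$. Shifting a uniform variable on $[0,b_N]$ by at most $1/(c_0N)$ changes its law by at most $1/4$. Together with (8), this gives $\Gamma(4L;\theta,b_N)\le\frac18+\frac18+\frac14$. ∎

## C. From One Small Shift to All Shifts

We prove Theorem 1 by the binomial argument behind the zero–two law [17]. Let $P_t$ be the transition kernel, and set

$$K_b=\frac1b\int_0^bP_u\,du,\qquad G=P_{4L}K_{b_N},\qquad\Theta=P_\theta,\qquad M=\tfrac12(\mathrm{Id}+\Theta).$$

These kernels commute. For good $x$, Lemma 2 says that the minimum of the measures $G(x,\cdot)$ and $G\Theta(x,\cdot)$ has mass at least $1/2$. Scale it to mass $1/2$ and call it $Q_1(x,\cdot)$. Set $Q_1=0$ at other states.

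Both $Q_1$ and $Q_1\Theta$ are dominated by $G\Theta$. Hence $G\Theta=Q_1M+Q_0$ with $Q_0\ge0$. Since $M$ commutes with $G\Theta$, induction gives

$$(G\Theta)^n=\sum_{e\in\{0,1\}^n}Q_{e_1}\cdots Q_{e_n}M^{e_1+\dots+e_n}.$$

The kernel $Q_0+Q_1$ is Markov and is dominated by $2G\Theta$. By Lemma 1, its chain stays good for $n\le N$ steps, except with probability $O(N^{-9})$. While it is good, the labels $e_i$ are independent fair bits. The terms with $\sum e_i<n/4$ thus have total mass at most $4/n+O(N^{-9})$.

A symmetric binomial law with $k$ trials is within $j/\sqrt k$ of its translate by $j$. For good $x$ and integers $j\ge0$, it follows that

$$\big\|(G\Theta)^n(x,\cdot)-(G\Theta)^n\Theta^j(x,\cdot)\big\|_{TV}\le Cj/\sqrt n.$$

The kernel $(G\Theta)^n$ runs the network for a random time, with mean $\bar t\le5Ln$ and standard deviation at most $\sqrt n\,b_N$. Also, $P_uK_b$ and $P_vK_b$ are within $|u-v|/b$. Taking $j=\lfloor s/\theta\rfloor$, we get

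$$\Gamma(\bar t;s,b)\le\frac{Cs}{\theta\sqrt n}+\frac{2\sqrt n\,b_N+\theta}b.$$

For $t\ge5L$, choose $n=\min(N,\lfloor t/(5L)\rfloor)$. Monotonicity in time yields (1). For $t<5L$, (1) follows from $\Gamma\le1$ if $s\ge\theta$, and from $\Gamma\le s/b$ otherwise. ∎

## D. Networks That Attain the Limit

We prove Theorem 2. Constants now depend on the chosen network.

**Persistence of a stable rhythm.** Place past spikes at the times $t<0$ at which $N\int_t^0A_o$ is an integer. The history of $y$ is then within $O(1/N)$ of $y_o$. Since $A_o>0$, fewer than $N$ of these spikes fall in the last refractory period. Assign those to distinct neurons, and let all other neurons be recovered.

The number of refractory neurons is exactly $N\big(y(t)-y(t-T_{ref})+\int_{t-T_{ref}}^ty\big)$. So $y$ solves (2) with an added martingale, whose jumps are $1/N$ and whose variance rate is at most $C/N$.

Let $\psi_\vartheta=y_o(\vartheta+\cdot)$ denote the periodic history on $[-T_{ref},0]$, and use the supremum norm. By Floquet theory [18], over a sufficiently large multiple $T'$ of the period, the linearized evolution from phase $\vartheta$ is

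$$e\mapsto\dot\psi_\vartheta\,Z_\vartheta e+E_\vartheta e,\qquad Z_\vartheta\dot\psi_\vartheta=1,\quad Z_\vartheta E_\vartheta=0,\quad\|E_\vartheta\|\le\tfrac14.$$

The functional $Z_\vartheta$ is the pairing with the periodic adjoint solution. It consists of a point mass at zero and a density, both smooth in $\vartheta$. The decomposition also holds for bounded histories with jumps, since these become continuous after one delay.

Write the history at time $nT'$ as $\psi_{\vartheta_n}+e_n$, with $\vartheta_0=0$. Let $\mu_n$ be the largest absolute martingale increment in the next block, and let $\xi_n$ be the linear response to the martingale in that block. Then $\xi_n$ has conditional mean zero, $\|\xi_n\|\le C\mu_n$, and $\mathbb E\mu_n^2\le C/N$. Define

$$\vartheta_{n+1}=\vartheta_n+Z_{\vartheta_n}(e_n+\xi_n).$$

With high probability, $\mu_n\le N^{-1/4}$ for all $n\le N$. On that event, Taylor's formula and Gronwall's inequality give inductively

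$$e_{n+1}=E_{\vartheta_n}e_n+\xi_n-\dot\psi_{\vartheta_n}Z_{\vartheta_n}\xi_n+O(\|e_n\|^2+\mu_n^2),\qquad\|e_{n+1}\|\le\tfrac12\|e_n\|+C\mu_n.$$

The functional $Z_{\vartheta_n}$ annihilates the linear terms, so $Z_{\vartheta_{n+1}}e_{n+1}=O(\|e_n\|^2+\mu_n^2)$.

Thus $\vartheta_n$ is a martingale of variance at most $Cn/N$, plus remainders. On the same event, the absolute values of these remainders sum to at most $C(n+1)/N$ in expectation. By the inequalities of Doob and Markov, $\max_{n\le cN}|\vartheta_n|$ is as small as we wish, with probability as close to one as we wish, when $c$ is small. Since $\|e_n\|=O(N^{-1/4})$, the first assertion follows.

**An excitatory example.** Take $J_s=1$, $I_{ext}=0$ and $T_{ref}=2\pi$. For large $k$, put $y_*=k/(1+2\pi k)$. Near $y_*$, let

$$\varphi(y)=k+\frac{g\,(y-y_*)}{1-2\pi y_*}-\chi(y-y_*)^3.$$

Then $y_*$ is a steady state of (2), with characteristic equation

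$$(1+\lambda)\Big(1+k\frac{1-e^{-2\pi\lambda}}\lambda\Big)=g.\tag{10}$$

Zero is not a root for $0\le g\le1$. At $g=0$ all roots are stable, because $|\lambda+k|>k|e^{-2\pi\lambda}|$ when $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$.

For $g\in[0,1]$, the implicit function theorem gives a unique root $\lambda(g)$ near $i$. It is simple, and

$$\operatorname{Re}\lambda(g)=\frac g{4\pi k}+O(k^{-2}),\qquad\operatorname{Re}\lambda'(g)=\frac1{4\pi k}+O(k^{-2}).$$

It therefore crosses the imaginary axis transversally at some $g_1\in(0,1)$.

No other pair reaches the axis for $g\le g_1$. To see this, put $\lambda=i\omega$ in (10), with $\omega>0$, isolate the exponential and take moduli. This gives

$$1+\omega^2=2(k+1)g-g^2.$$

Hence $\omega\le\operatorname{Im}\lambda(g_1)=1+O(1/k)$. Equation (10) also gives $(1-e^{-2\pi i\omega})/\omega=O(1/k)$. So $\omega$ is near $1$, and the root is $\lambda(g)$.

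We now use the Hopf theorem for retarded equations [18]. Suppose a simple pair crosses transversally, all other roots are stable, and the cubic normal-form coefficient has negative real part. Then small, nearly sinusoidal, linearly stable cycles exist just beyond the crossing.

Write the critical mode as $ze^{i\omega t}+\bar ze^{-i\omega t}$. The resonant part of the term in $\chi$ acts as a change of $g$ by $-3\chi(1-2\pi y_*)|z|^2$. It adds $-3\chi(1-2\pi y_*)\lambda'(g_1)$ to the cubic coefficient, whose other terms do not involve $\chi$. The theorem therefore applies for large $\chi$.

Since $g_1>0$, we can extend $\varphi$ from a small neighbourhood of $y_*$ to a smooth, positive, bounded, increasing function. The resulting cycle has $A_o>0$ and period close to $2\pi$. For a suitable $t$ in each period, its ranges on $[t,t+0.1]$ and $[t+1,t+1.1]$ are disjoint. The first assertion gives $T_N\ge cN$, and Theorem 1 gives $T_N\le CN$. ∎

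## E. A Single Volley

We turn to network (3). Constants are now absolute, except where indicated. Put $u_k=y_k+3y_{k+1}$. Population $k$ can fire only when $u_k<1$.

A *clock* $\Pi$ is a Poisson process of rate $25N$ on $[0,0.9]$. Each ring carries a uniformly chosen neuron and a uniform mark in $[0,1]$. If firing is allowed, that neuron fires when the mark is at most $\rho(r)$. All neurons start recovered. The *head* of a clock is its restriction to $[0,1/4]$.

For spikes at times $t_i$, set

$$U(t)=e^{-t}\Big(1+\frac1N\sum_{t_i\le t}e^{t_i}\Big).$$

In the *free volley*, firing is allowed when $U(t-)<1$. Then $U\le1+1/N$, so there are at most $0.9N+2$ spikes. For large $N$, the neurons that have not fired provide a total rate of at least $2N$ whenever firing is allowed.

For the free volley let $Q=N(1-U)\ge-1$. This quantity increases at speed at most $N+1$, and at most $N$ when positive. Each spike lowers it by one. Hence

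$$\mathcal Le^{Q/4}\le-\tfrac{3N}{16}e^{Q/4}+N.$$

Since $Q(0)=0$ and $Q(1/4)\le N/4$, integration gives

$$\mathbb Ee^{Q(t)/4}\le7\quad(0\le t\le0.9),\qquad\mathbb E\big[e^{Q(t)/4}\mid\text{head}\big]\le7\quad(0.65\le t\le0.9).\tag{11}$$

Now let an independent clock $\Pi'$ drive a free volley $U'$, with $Q'=N(1-U')$. Start it at time $D\in[0.65,0.75]$. In the *interrupted volley* driven by $\Pi$, firing is allowed when $u(t-)<1$, where

$$u(t)=U(t)+3\big(U'(t-D)-e^{-(t-D)}\big)\mathbf 1_{t\ge D}.$$

Its weight is $H(D)=1+N^{-1}\sum_ie^{t_i}$. We continue to write $Q$ for the free volley of $\Pi$. Using $U(D+v)\ge e^{-v}U(D)$ and $2(1-e^{-v})\ge v$, we find

$$u(D+v)\ge1+v-\frac{Q(D)^++3Q'(v)}N\qquad(0\le v\le0.9).\tag{12}$$

**Lemma 3.** *Let $0.65\le D\le D+\eta\le0.75$. Conditionally on any head of $\Pi$, and for every $q\ge1$,*

$$\mathbb E\,|N(H(D)-e^D)|^q\le C_q,\qquad\mathbb P\big(H(D)=H(D+\eta)\big)\ge e^{-CN\eta}.$$

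*Both weights are computed from the same two clocks.*

*Proof.* Let

$$\ell=\sup\{v\in[0,1/4]:\ Nv\le Q(D)^++2N\eta+3Q'(v)\}.$$

Use (11) and a union bound on a grid of mesh $1/N$, over each cell of which $Q'$ rises by at most $2$. This gives $\mathbb P(N\ell>2N\eta+j)\le Ce^{-cj}$.

The two volleys agree before $D$. By (12) and $Q(D+\eta)\le Q(D)+2N\eta$, all their later spikes lie in $I=[D,D+\eta+\ell]$. This interval is determined by $\Pi'$ and by $\Pi$ up to time $D$. It is therefore independent of the later rings of $\Pi$.

Taking $\eta=0$, we have $N|H(D)-e^D|\le C(|Q(D)|+\Pi(I))$, where $\Pi(I)$ counts the rings in $I$. This proves the moment bound.

For general $\eta$, the weights agree if $\Pi(I)=0$. By Jensen's inequality, this has probability at least $e^{-C(1+N\eta)}$. It remains to bound the probability of disagreement by $CN\eta$ when $N\eta\le1$.

Until the first disagreement, both volleys have the same spikes and ages. If $\Pi'$ has no ring in $[t-D-\eta,t-D]$, their values of $u(t-)$ differ by at most $3\eta$. The first disagreement therefore requires a ring of $\Pi$ in

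$$\mathcal S=\{t\in I:\ \Pi'([t-D-\eta,t-D])>0\ \text{ or }\ |u(t-)-1|\le3\eta\},$$

where $u$ belongs to the volley interrupted at $D$. Between jumps $\dot u=-u$, so

$$|\mathcal S|\le C\eta\big(1+\Pi(I)+\Pi'([0,\eta+\ell])\big).$$

Both counts have bounded mean. For the second, apply Cauchy–Schwarz on each grid cell, together with the tail bound on $\ell$. Given $\Pi'$, the set $\mathcal S$ is predictable for $\Pi$ after time $D$. It contains a ring with probability at most $25N\,\mathbb E|\mathcal S|\le CN\eta$. ∎

## F. The Three-Population Ring

We first study an auxiliary recursion for the onsets. We then show that the network follows it with high probability.

**The recursion.** Define

$$F_H(x,z)=\Big(\frac{z+3H-3}x,\ \frac Hx\Big),\qquad s_*=(2,1)=F_2(s_*).$$

Measure a displacement $(p,q)$ by the Euclidean norm of $(p-q,\sqrt2\,q)$. In these coordinates, the derivatives at $s_*$ of $F_2$ and of $(x,z)\mapsto F_x(x,z)$ are

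$$-\begin{pmatrix}1/2&0\\1/\sqrt2&1/2\end{pmatrix},\qquad\begin{pmatrix}1/2&1/\sqrt2\\0&0\end{pmatrix}.$$

Their squared norms are $(2+\sqrt3)/4$ and $3/4$, both below one.

Write $[H]$ for the projection of $H$ onto $[2-\delta,2+\delta]$. Choose a small ball $\mathcal B$ about $s_*$, on which $\log x\in[0.65,0.75]$, and then choose $\delta$ small. For some $\varrho<1$, every $F_{[H]}$ is then a $\varrho$-contraction of $\mathcal B$ into itself. So is $(x,z)\mapsto F_{[x]}(x,z)$.

Take independent clocks $\Pi_0,\Pi_1,\dots$ and $s_0=(2,1+\delta')$, with $\delta'>0$ fixed and much smaller than $\delta$. For $s_n=(x_n,z_n)$, put

$$D_n=\log x_n,\qquad H_n=H(D_n;\Pi_n,\Pi_{n+1}),\qquad s_{n+1}=F_{[H_n]}(s_n),\qquad\hat\sigma_n=\sum_{i<n}D_i.$$

The weight $H_n$ uses only the head of $\Pi_{n+1}$. Thus $s_n$ is determined by $\Pi_0,\dots,\Pi_{n-1}$ and the head of $\Pi_n$, and Lemma 3 applies conditionally on these.

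**Lemma 4.** $\operatorname{Var}\hat\sigma_n\le Cn/N^2$.

*Proof.* Replace one clock $\Pi_j$ by an independent copy. Denote the new sequence by $s_n^{(j)}$, and put $d_n=N\|s_n-s_n^{(j)}\|$. Then $d_n=0$ for $n<j$, and

$$d_{n+1}\le\varrho d_n+CN\big(|H_n-x_n|+|H_n^{(j)}-x_n^{(j)}|\big).$$

By Lemma 3, $\sup_n\mathbb Ed_n^4\le C$.

For $n>j$, let $\mathbb E_n$ denote conditioning on the clocks of both sequences with index below $n$, and on the head of $\Pi_n$. The two weights at step $n$ agree with conditional probability at least $e^{-Cd_n}$. When they agree, $d_{n+1}\le\varrho d_n$.

Fix $k$ with $\varrho^k\le1/4$. There are then constants $K,C_1>0$ such that $d_{n+k}\le d_n/4$ with conditional probability at least $e^{-Kd_n}$, and $\mathbb E_nd_{n+k}\le d_n/4+C_1$.

Following the weak Harris argument of [19], set

$$\Phi(d)=\sqrt{(1-e^{-2Kd})(C_2+d)}.$$

By Cauchy–Schwarz,

$$\big(\mathbb E_n\Phi(d_{n+k})\big)^2\le\big(1-e^{-3Kd_n/2}\big)\big(C_2+d_n/4+C_1\big).$$

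If $d_n\ge4C_1$, this is at most $\frac{C_2+2C_1}{C_2+4C_1}\Phi(d_n)^2$. If $d_n<4C_1$, it is at most $(1-c)(1+C_1/C_2)\Phi(d_n)^2$, with $c>0$ independent of $C_2$. For large $C_2$ both factors are below one. Hence $\mathbb E\Phi(d_n)\le Ce^{-c(n-j)}$.

We have $\sqrt d\le C\Phi(d)$ and $(\mathbb Ed_n^2)^2\le\mathbb Ed_n^{1/2}\,\mathbb Ed_n^{7/2}$. It follows that $\sum_n(\mathbb Ed_n^2)^{1/2}\le C$, and so $\mathbb E(\hat\sigma_n-\hat\sigma_n^{(j)})^2\le C/N^2$.

The Efron–Stein inequality [20] bounds the variance of a function of independent variables by half the sum of these resampling errors. Only $n$ clocks enter $\hat\sigma_n$. ∎

**Agreement with the network.** Start with all ages equal to $1$ and

$$(u_0,u_1,u_2)=(1,2,1+\delta').$$

The corresponding activities $(y_0,y_1,y_2)=(1,2,4)/7+O(\delta')$ are positive.

Let $k=n\bmod3$. For $n\le2$, define the onset $\sigma_n$ as the first time at which $u_k\le1$. For $n\ge3$, define it as the first such time from $\sigma_{n-3}+0.9$ onward. Drive population $k$ by $\Pi_n$ on $[\sigma_n,\sigma_n+0.9]$. It cannot fire between these windows, and the onsets are stopping times, so this constructs network (3).

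By Lemma 3 with large $q$, and by (11), the following hold with probability $1-O(1/N)$ for all $n\le N^3+3$:

$$|H_n-x_n|\le N^{-1/2},\qquad Q\le\sqrt N\ \text{ throughout the free volley of }\Pi_n.$$

Work on this event. Contraction gives $\|s_n-s_*\|\le\varrho^n\|s_0-s_*\|+CN^{-1/2}$. In particular $[H_n]=H_n$.

Place the auxiliary interrupted volleys at the times $\hat\sigma_n$. We check that these spike trains obey the network's firing rule. Suppose $u_k(\hat\sigma_n)=1$.

- Population $k$ is recovered at $\hat\sigma_n$, because its preceding window ended at least $3(0.65)-0.9>1$ earlier.
- On $[\hat\sigma_n,\hat\sigma_n+0.9]$, only volleys $n$ and $n+1$ add to $u_k$, and the latter is still free. So $u_k$ is the function $u$ of Section E.
- At time $\hat\sigma_{n+1}+v$, with $0.15\le v\le D_{n+1}$, (12) gives $u_k\ge1+v-4N^{-1/2}>1$.
- In particular $u_k(\hat\sigma_{n+2})\ge1.6$. Thus $u_k>1$ for a further time $1/4$, by which time the window of volley $n+1$ has ended.
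- From the end of that window until $\hat\sigma_{n+3}$, neither population $k$ nor population $k+1$ fires. The recursion gives
$$e^tu_k(t)=H_ne^{\hat\sigma_n}+3(H_{n+1}-1)e^{\hat\sigma_{n+1}}=e^{\hat\sigma_{n+3}}.$$
So $u_k$ next reaches $1$ exactly at $\hat\sigma_{n+3}$.

To start the induction, note that $u_0(0)=1$, and that $u_1=2e^{-t}$ reaches $1$ at $\hat\sigma_1$. The calculation behind (12) gives $u_2(v)\ge1+v+\delta'/3-3N^{-1/2}>1$ for $v\le D_0$. After the first window, $e^tu_2=z_0+3(H_0-1)=e^{\hat\sigma_2}$, as required.

The clocks determine the network path uniquely. Hence $\sigma_n=\hat\sigma_n$ for $n\le N^3$ on our event. With $t_n=\mathbb E\hat\sigma_n$, Lemma 4 and Chebyshev's inequality give (4).

**Reading the phase.** On the same event, $u_k\le1+1/N$ throughout $\sigma_n+[0.1,0.3]$. By (12), $u_k\ge1.3$ throughout $\sigma_n+[1.1,1.3]$.

Take $n=\lfloor cN^2\rfloor$ with $c$ small. With probability at least $0.9$, our event holds and $|\sigma_n-t_n|\le0.05$. The measurement $\{u_k<1.1\}$ then gives

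$$\Gamma(t_n+0.15;1,1/10)\ge0.8.$$

Since $t_n\ge0.65n$, this proves Theorem 3. ∎

## References

1. A. T. Winfree. *The Geometry of Biological Time*. Springer, 1980.
2. G. Dumont, A. Pérez-Cervera, B. Gutkin. Adjoint method for macroscopic phase-resetting curves of generic spiking neural networks. arXiv:2102.09409. Journal version: *PLoS Comput. Biol.* 18, e1010363, 2022.
3. W. Gerstner. Population dynamics of spiking neurons: fast transients, asynchronous states, and locking. *Neural Comput.* 12, 2000.
4. J. Chevallier. Fluctuations for mean-field interacting age-dependent Hawkes processes. arXiv:1611.02008.
5. T. Schwalger, M. Deger, W. Gerstner. Towards a theory of cortical columns: from spiking neurons to interacting neural populations of finite size. arXiv:1611.00294.
6. N. Brunel, V. Hakim. Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. *Neural Comput.* 11, 1999.
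7. H. Kori, Y. Kawamura, N. Masuda. Structure of cell networks critically determines oscillation regularity. arXiv:1108.4790.
8. L. Bertini, G. Giacomin, C. Poquet. Synchronization and random long time dynamics for mean-field plane rotators. *Probab. Theory Relat. Fields* 160, 2014.
9. E. Luçon, C. Poquet. Periodicity and longtime diffusion for mean field systems in $\mathbb R^d$. arXiv:2107.02473.
10. M. Boerlin, C. K. Machens, S. Denève. Predictive coding of dynamical variables in balanced spiking networks. *PLoS Comput. Biol.* 9, e1003258, 2013.
11. J. Kadmon, J. Timcheck, S. Ganguli. Predictive coding in balanced neural networks with noise, chaos and delays. arXiv:2006.14178.
12. A. Pikovsky, F. Bagnoli, S. Iubini. Coherence properties of collective modes in ensembles of oscillators. arXiv:2601.05963.
13. H. Yunoki, Y. Hasegawa. Heisenberg scaling in many-body kinetic uncertainty relation via quantum feedback. arXiv:2607.12264.
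14. I. Di Terlizzi, M. Baiesi. Kinetic uncertainty relation. *J. Phys. A* 52, 02LT03, 2019.
15. J. Zheng, Z. Lu. Kinetic and clock uncertainty relations in general non-Markovian jump dynamics. arXiv:2611.41900.
16. A. Bernard, A. El Kharroubi. Régulations déterministes et stochastiques dans le premier « orthant » de $\mathbb R^n$. *Stochastics Stochastics Rep.* 34, 1991.
17. D. Ornstein, L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.* 41, 1970. See also S. R. Foguel, On the "zero-two" law, *Israel J. Math.* 10, 1971.
18. O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, H.-O. Walther. *Delay Equations*. Springer, 1995. Chapters X, XIII and XIV.
19. M. Hairer, J. C. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Relat. Fields* 149, 2011.
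20. J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 1986.
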